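\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lopt}{\lambda_{\rm opt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The optimal Wasserstein contraction rate of Langevin and Hamiltonian samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Underdamped Langevin dynamics and randomized Hamiltonian Monte Carlo approach an $m$-strongly log-concave, $L$-smooth target at the accelerated rate $\sqrt m$. The known estimates for the Wasserstein distance between two of their solutions, however, only decay at rate $\mathcal O(m/\sqrt L)$. We prove that no coupling closes this gap, and we find the optimal rate. In a class of samplers that allows any number of auxiliary variables, time-dependent friction and random momentum refreshments, the best dimension-free contraction rate is $(\sqrt2+\mathcal O(m/L))\,m/\sqrt L$. The constant $\sqrt2$ is approached by explicit high-order Langevin dynamics, while the underdamped dynamics cannot exceed the constant $1$. The proof shows that a sampler that contracts for all convex potentials has to contract for quadratic potentials with \emph{complex} curvature in the disc with diameter $[m,L]$. For autonomous equations this condition is also sufficient and gives the exact rate.
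\end{abstract}

\section{Introduction}

Drawing samples from a density $\propto\exp(-f(x))$ in $\R^d$ is a basic task in Bayesian inference and machine learning. Many algorithms for it equip the position $x$ with a momentum. The standard example is the underdamped Langevin equation
\begin{equation}\label{eq:uld}
dx=v\,dt,\qquad dv=-\nabla f(x)\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dW .
\end{equation}
Hamiltonian Monte Carlo (HMC) follows \eqref{eq:uld} with $\gamma=0$ and redraws $v$ at prescribed or random times. Generalized and high-order Langevin dynamics \cite{MMW21,M23} replace the friction by a coupling to further variables. We assume that $f$ is $m$-strongly convex and $L$-smooth, with condition number $\kappa=L/m>1$. Time is always measured so that $dx/dt$ is a standard Gaussian vector at equilibrium.

Much of the non-asymptotic theory of these samplers rests on \emph{contraction estimates}
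\begin{equation}\label{eq:contr}
W_p(\Phi_t\delta_\xi,\Phi_t\delta_{\xi'})\le Me^{-\lambda t}\|\xi-\xi'\|,
\end{equation}
where $\Phi_t\delta_\xi$ is the distribution at time $t$ of the process started from the state $\xi$. Such estimates are used to propagate discretization errors \cite{CCBJ18,DR20,SZ21}, to obtain R\'enyi warm starts \cite{AC24} and to build unbiased estimators \cite{CLPW23}. Synchronous coupling gives $\lambda=m/\sqrt{L+m}$ for \eqref{eq:uld} \cite{DR20,SZ21}, and rates of the same order for HMC and randomized HMC \cite{CV22,DPBD21}. Couplings that use reflections or a prefactor $M>1$ succeed in situations where synchronous contraction fails \cite{EGZ19,Sch24,M26}, but they have not improved the order $m/\sqrt L$ on the whole strongly convex class.

A second line of work measures the distance to equilibrium, and there the rate is larger by a factor $\sqrt\kappa$. With friction or refreshment rate of order $\sqrt m$, both \eqref{eq:uld} and randomized HMC converge at a rate of order $\sqrt m$, in $\chi^2$ divergence \cite{CLW23,LW22} and in relative entropy \cite{L26,MSWW26}. For Gaussian targets the contraction rate is accelerated too, for instance by HMC with Chebyshev integration times \cite{WW23}. To our knowledge it has remained open whether a better coupling, a better schedule or additional variables can make \eqref{eq:contr} hold with $\lambda$ of order $\sqrt m$ for every $f$.

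In this paper we answer this question in the negative and identify the best rate. Let $\lopt$ be the supremum of the dimension-free contraction rates of the \emph{kinetic samplers} of Section~\ref{sec:kinetic}, a class that contains all the dynamics mentioned above. We prove that
\begin{equation}\label{eq:main}
\lambda_\infty\le\lopt\le\frac{\kappa}{\kappa-1}\,\lambda_\infty,
\qquad\text{where}\qquad \lambda_\infty=\frac{\sqrt2\,m}{\sqrt{L+m}} .
\end{equation}
\begin{itemize}
\item The upper bound holds for $W_1$ and for the position marginal alone, so it applies to every coupling. The prefactor $M$ may depend on $m$ and $L$ in any way.
\item The lower bound is obtained by synchronous coupling of Langevin equations with memory. With $n$ blocks of variables, counting $x$, we reach the rate $(g_n-o(1))\,m/\sqrt L$ as $\kappa\to\infty$, where $g_n=\sqrt{2\cos(\pi/(2n-1))}$. Already $g_3\approx1.27$ exceeds what \eqref{eq:uld} can achieve with any friction.
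\end{itemize}

The closest earlier results and ideas are the following.
\begin{itemize}
\item Monmarch\'e \cite{M23} proved that, for constant diffusion matrices, \eqref{eq:contr} with $M=1$ in a fixed quadratic norm is equivalent to contractivity of the drift. That equivalence does not restrict estimates with $M>1$, and it does not cover refreshments.
\item Bou-Rabee \cite{BR26} proved that the standard Strang splittings of \eqref{eq:uld} do not have accelerated mixing times. The obstruction found here is of a different kind, since it is present in exact dynamics that do mix at the accelerated rate.
\item In optimization, Attia and Koren \cite{AK21} showed that Nesterov's method is exponentially sensitive to its initialization, by prescribing curvatures along a trajectory. Lessard and Seiler \cite{LS20} showed that sector conditions cannot certify acceleration for time-invariant methods.
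\item The relation between complex and time-varying perturbations is a classical theme of robust control \cite{HP05}. We need the time-varying perturbation to be the Hessian of one convex function, simultaneously along all the random trajectories of the sampler.
\end{itemize}

Our results concern the distance between two solutions. They are not lower bounds on mixing times, and they do not cover Metropolis corrections or state-dependent friction and jump rates.

The contributions of the paper are:
\begin{enumerate}
\item A general lower bound on the Wasserstein sensitivity of a sampler in terms of its response to complex curvatures.
\item The upper bound in \eqref{eq:main}, together with a counterpart for integrators.
\item The exact contraction rate of autonomous equations in state-space form. Any faster rate fails for a single smooth potential in $\R^4$, in Wasserstein distance and in total variation.
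\item Explicit dynamics with memory that give the lower bound in \eqref{eq:main}.
\end{enumerate}

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:samplers} describes the samplers. The general lower bound, Theorem~\ref{th:general}, is in Section~\ref{sec:general}, and it is applied in Section~\ref{sec:appl}. Section~\ref{sec:sde} deals with autonomous equations and completes the proof of \eqref{eq:main}. The longer proofs for that section are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

\subsection{Assumptions on $f$}
We write $\|\cdot\|$ for the Euclidean norm. The class $\calF_d$ consists of the $C^\infty$ functions $f:\R^d\to\R$ with $mI\preceq\nabla^2f\preceq LI$. We set
\[
c=\frac{L+m}2,\qquad r=\frac{L-m}2,\qquad \calD=\{H\in\C:|H-c|\le r\},
\]
and note that
\begin{equation}\label{eq:disc}
H\in\calD\iff \re\big[(L-H)\overline{(m-H)}\big]\le0\iff \re H\ge\frac{|H|^2+mL}{L+m}.
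\end{equation}

We identify $\R^2$ with $\C$. For $a\in\C$, the function $y\mapsto\frac12\re(a\bar y^2)$ has gradient $a\bar y$, and its Hessian has eigenvalues $\pm|a|$. To localize such functions we use slowly varying cutoffs. For each $\tau>0$ there is a smooth $\chi_\tau:[0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:cutoff}
\chi_\tau=1\text{ near }0,\qquad \chi_\tau=0\text{ on }[\tau,\infty),\qquad t|\chi_\tau'(t)|+t^2|\chi_\tau''(t)|\le\tau .
\end{equation}
It suffices to take $\chi_\tau(t)=\chi(a\log(t/\tau))$ with $a>0$ small, where $\chi$ is a smooth step that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$.

\subsection{Wasserstein distance}
For $p\in[1,\infty]$, $W_p(\pi_1,\pi_2)$ is the infimum of the $L^p$ norm of $\|X_1-X_2\|$ over all couplings of $X_1\sim\pi_1$ and $X_2\sim\pi_2$. For every integrable $1$-Lipschitz function $g$,
\begin{equation}\label{eq:dual}
W_p(\pi_1,\pi_2)\ge W_1(\pi_1,\pi_2)\ge\Big|\int g\,d\pi_1-\int g\,d\pi_2\Big| .
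\end{equation}
Taking marginals does not increase $W_p$.

\section{Linear samplers}\label{sec:samplers}

\subsection{Integral form}
We treat continuous and discrete time together. Either $t\in[0,T]$ and $\mu$ is Lebesgue measure, or $t\in\{0,\dots,T\}$ and $\mu$ is counting measure.

\begin{definition}
A \emph{linear sampler} started at $x\in\R^d$ is a process of the form
\begin{equation}\label{eq:volterra}
x_t=x+\eta_t-\int_{[0,t)}k(t,s)\,\nabla f(x_s)\,\mu(ds).
\end{equation}
The kernel $k$ is real, measurable, possibly random, and bounded in modulus by a deterministic constant $K$. The noise $\eta$ has almost surely bounded measurable paths. The pair $(k,\eta)$ may depend on $m$, $L$, $d$ and $T$, but not on $f$ or $x$.
\end{definition}

In both cases Gronwall's inequality is available: a bounded function with $0\le a_t\le A+B\int_{[0,t)}a_s\,\mu(ds)$ satisfies $a_t\le Ae^{BT}$. Writing $\nu_x$ for the distribution of $x_T$, we study the \emph{sensitivity}
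\[
\Lip_T(f)=\sup_{x\ne x'}\frac{W_1(\nu_x,\nu_{x'})}{\|x-x'\|}.
\]

\begin{example}\label{ex:integrators}
Consider an integrator that evaluates $T$ gradients. Let $x_0,\dots,x_{T-1}$ be the evaluation points and $x_T$ the output. Euler and splitting schemes for Langevin equations, unadjusted leapfrog HMC and the randomized midpoint method \cite{SL19} are then of the form \eqref{eq:volterra}. The step sizes may vary and may be bounded random variables.
\end{example}

\subsection{Kinetic samplers}\label{sec:kinetic}
Let $n\ge2$ and let the momentum $p$ consist of $n-1$ blocks in $\R^d$. Small matrices act on the blocks, and we omit the factor $\otimes I_d$. A \emph{kinetic sampler} follows
\begin{equation}\label{eq:kinetic}
dx=b^{\sf T}p\,dt,\qquad dp=-b\,\nabla f(x)\,dt-\Gamma_tp\,dt+\Sigma_t\,dW,
\end{equation}
and at times $t_1<t_2<\cdots$ it replaces $p$ by $R_jp+S_jG_j$, with independent standard Gaussian $G_j$. We require
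\begin{equation}\label{eq:fd}
\|b\|=1,\qquad \Gamma_t+\Gamma_t^{\sf T}=\Sigma_t\Sigma_t^{\sf T},\qquad R_jR_j^{\sf T}+S_jS_j^{\sf T}=I .
\end{equation}
The function $\Gamma_t$ is locally integrable and the $t_j$ do not accumulate. The data $\Gamma,\Sigma,t_j,R_j,S_j$ may be random, provided that they are chosen independently of $W$, the $G_j$, the initial state and $f$. The distribution of the initial momentum does not depend on $x$ or $f$.

By \eqref{eq:fd}, the density $\propto\exp(-f(x)-\|p\|^2/2)$ is invariant. The condition $\|b\|=1$ fixes the unit of time.

\begin{example}
For $n=2$ and $\Gamma_t=\gamma$, without jumps, we have \eqref{eq:uld}. For $n=2$ and $\Gamma_t=0$ we have HMC with arbitrary deterministic or random integration times, and with full ($R_j=0$) or partial refreshment. A constant matrix $\Gamma$, without jumps, gives a \emph{generalized Langevin equation}. If in addition $b=e_1$ and
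\begin{equation}\label{eq:chain}
\Gamma=J+\gamma\,e_{n-1}e_{n-1}^{\sf T},\qquad J\text{ tridiagonal and skew-symmetric},\quad\gamma>0,
\end{equation}
noise enters only the last block and we have a \emph{Langevin dynamics of order $n$}.
\end{example}

Let $\Psi(t,s)$ be the propagator of $dp/dt=-\Gamma_tp$ with the jumps $p\mapsto R_jp$. It has norm at most $1$ by \eqref{eq:fd}. Variation of constants shows that a kinetic sampler is a linear sampler with
\[
k(t,s)=\int_s^tb^{\sf T}\Psi(t',s)\,b\,dt',\qquad K=T,
\]
where $\eta_t$ is the displacement in the absence of force.

\begin{definition}
$\lopt$ is the supremum of the numbers $\lambda$ for which there are a constant $M$ and a kinetic sampler in each dimension such that $\Lip_T(f)\le Me^{-\lambda T}$ for all $T$, $d$ and $f\in\calF_d$.
\end{definition}

An estimate \eqref{eq:contr} with $M$ and $\lambda$ independent of $d$ and $f$ implies this bound, so it forces $\lambda\le\lopt$.

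\subsection{The response function}
For $H\in\C$, let $\varphi_t(H)$ solve
\begin{equation}\label{eq:phi}
\varphi_t(H)=1-H\int_{[0,t)}k(t,s)\,\varphi_s(H)\,\mu(ds).
\end{equation}
When $H$ is real and $f(x)=H\|x\|^2/2$, a displacement of the starting point is multiplied by $\varphi_t(H)$. Picard iteration shows that $\varphi_t$ is an entire function with
\begin{equation}\label{eq:phibound}
\varphi_t(0)=1,\qquad|\varphi_t(H)|\le e^{KT|H|}.
\end{equation}
In discrete time it is a polynomial of degree at most $t$. The function
\begin{equation}\label{eq:w}
w(H)=\log\E|\varphi_T(H)|
\end{equation}
is the logarithm of the norm of a holomorphic map with values in $L^1$. It is therefore subharmonic in $\C$, and $w(0)=0$. We write $w_{\calD}=\max_{\calD}w$.

\section{A general theorem}\label{sec:general}

Gaussian targets show that the worst sensitivity is at least $\E|\varphi_T(H)|$ for real $H\in[m,L]$. The next result replaces this interval by the disc $\calD$.

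\begin{theorem}\label{th:general}
For each $\epsilon>0$ there is $d_0=d_0(m,L,KT,\epsilon)$ such that every linear sampler in dimension $d\ge d_0$ satisfies
\[
\sup_{f\in\calF_d}\Lip_T(f)\ \ge\ \max_{H\in\calD}\E|\varphi_T(H)|-\epsilon .
\]
In discrete time the inequality holds with $\epsilon=0$ for all $d\ge T+3$.
\end{theorem}

Some comments may help in reading the proof.
\begin{itemize}
\item Multiplication by a non-real number $H=c+\rho$ is not a symmetric map of $\R^2$. However, if $\psi=y/\bar y$, the symmetric map $z\mapsto cz+\rho\psi\bar z$ sends the particular vector $y$ to $Hy$. Its eigenvalues $c\pm|\rho|$ lie in $[m,L]$ exactly when $H\in\calD$.
\item The Hessian therefore has to know the phase of $\varphi_t(H)$, which depends on time and on the randomness of the sampler. We let the other coordinates record $\varphi_t$ at real curvatures. By analyticity, a fixed linear form in those coordinates approximates $\varphi_t(H)$.
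\item The potentials in the proof have arbitrarily small third derivatives. Assuming a Lipschitz Hessian does not change the conclusion.
\end{itemize}

\begin{proof}
By continuity it is enough to treat $H=c+\rho$ with $|\rho|<r$. Fix $\delta>0$ with $3\delta rKTe^{LKT}\le\epsilon$. Write the points of $\R^d$ as $(u,y)\in\R^{q}\times\C$, with $q=d-2$.

\emph{First step.} Choose distinct $H_1,\dots,H_q\in(m,L)$. Let $\ell:\R^q\to\C$ be the linear form that assigns to $u$ the value at $H$ of the polynomial of degree less than $q$ that interpolates the data $(H_j,u_j)$. Put $u_t=(\varphi_t(H_j))_{j\le q}$. Hermite's formula gives
\[
\varphi_t(H)-\ell(u_t)=\frac1{2\pi i}\oint_{|z-c|=5r}\frac{\varphi_t(z)}{z-H}\prod_{j=1}^q\frac{H-H_j}{z-H_j}\,dz .
\]
On the contour $|z|\le3L$, while $|z-H|$ and $|z-H_j|$ are at least $4r$. Also $|H-H_j|\le2r$. By \eqref{eq:phibound}, the right-hand side has modulus at most $\frac54\,2^{-q}e^{3LKT}$. We choose $d_0$ so that, for $d\ge d_0$,
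\begin{equation}\label{eq:interp}
|\varphi_t(H)-\ell(u_t)|\le\delta\qquad\text{for all $t$ and all realizations of $k$.}
\end{equation}
In discrete time the interpolation is exact when $q\ge T+1$, and then $\delta$ may be taken arbitrarily small.

\emph{Second step.} Define
\[
\psi(u)=\frac{\ell(u)^2}{|\ell(u)|^2+\delta^2},\qquad
f(u,y)=\frac12\sum_{j=1}^qH_ju_j^2+\frac c2|y|^2+\frac12\chi_\tau(|y|)\re\big(\rho\,\psi(u)\,\bar y^2\big).
\]
We have $|\psi|\le1$, and all derivatives of $\psi$ are bounded. By \eqref{eq:cutoff}, the Hessian of $f$ differs by $\mathcal O(\tau)$, uniformly in $(u,y)$, from the block diagonal map with blocks
\[
\operatorname{diag}(H_j)\qquad\text{and}\qquad z\mapsto cz+\chi_\tau(|y|)\rho\psi(u)\bar z .
\]
The eigenvalues of these blocks lie in a compact subset of $(m,L)$. We fix $\tau$ so small that $f\in\calF_d$. The third derivatives of $f$ are bounded, and at $y=0$ its Hessian is exactly the block diagonal map above.

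\emph{Third step.} Consider \eqref{eq:volterra} with $\eta=0$, started at $x^\vartheta=((1,\dots,1),\vartheta)$ with $\vartheta\ge0$. Let $y^\vartheta_t$ be the $y$-component of the solution. For $\vartheta=0$ the solution is $(u_t,0)$. Taylor's formula and Gronwall's inequality give $y_T^\vartheta=\vartheta z_T+\mathcal O(\vartheta^2)$, uniformly in $k$, where
\begin{equation}\label{eq:var}
z_t=1-\int_{[0,t)}k(t,s)\big(cz_s+\rho\,\psi(u_s)\,\bar z_s\big)\,\mu(ds).
\end{equation}
Abbreviate $\varphi=\varphi_s(H)$, $\ell=\ell(u_s)$ and $\psi=\psi(u_s)$. By \eqref{eq:interp},
\[
|\psi\bar\varphi-\varphi|\le2\delta+|\psi\bar\ell-\ell|=2\delta+\frac{|\ell|\,\delta^2}{|\ell|^2+\delta^2}\le3\delta .
\]
We subtract \eqref{eq:phi} from \eqref{eq:var} and use $c+|\rho|\le L$. Gronwall's inequality yields
\begin{equation}\label{eq:close}
|z_T-\varphi_T(H)|\le3\delta rKTe^{LKT}\le\epsilon .
\end{equation}

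\emph{Fourth step.} We now restore the noise. The function $f_R(x)=R^2f(x/R)$ belongs to $\calF_d$. If $x_t$ solves \eqref{eq:volterra} for $f_R$ from $Rx^\vartheta$, then $x_t/R$ solves it for $f$ from $x^\vartheta$, with noise $\eta/R$. By Gronwall's inequality, $x_T/R$ converges almost surely to the noiseless solution as $R\to\infty$. We apply \eqref{eq:dual} to the starting points $Rx^\vartheta$ and $Rx^0$, with $g(u,y)=\min(|y|,R)$. Bounded convergence gives
\[
\liminf_{R\to\infty}\Lip_T(f_R)\ge\vartheta^{-1}\,\E\min(|y_T^\vartheta|,1).
\]
As $\vartheta\downarrow0$ the right-hand side tends to $\E|z_T|$, and \eqref{eq:close} concludes the proof.
\end{proof}

\section{Application to Langevin and Hamiltonian samplers}\label{sec:appl}

\subsection{Continuous time}
The only property of kinetic samplers that we need is that friction and refreshment do not add energy to a difference of solutions.

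\begin{lemma}\label{lem:energy}
For a kinetic sampler, $|\varphi_T(H)|\le\exp(T|\im\sqrt H|)$ for all $H\in\C$.
\end{lemma}
\begin{proof}
Let $H\neq0$. The function $\varphi_t(H)$ is the $x$-component of the solution of the complex system
\[
\dot x=b^{\sf T}p,\qquad\dot p=-Hbx-\Gamma_tp,\qquad x(0)=1,\quad p(0)=0,
\]
with jumps $p\mapsto R_jp$. The energy $E=|H||x|^2+\|p\|^2$ does not increase at the jumps. Between them,
\[
\dot E\le2\re\big[(|H|-H)\,x\,\overline{b^{\sf T}p}\big]\le\frac{\big||H|-H\big|}{|H|^{1/2}}\,E=2|\im\sqrt H|\,E .
\]
Since $E(0)=|H|$, the claim follows.
\end{proof}

\begin{theorem}\label{th:barrier}
Let $\omega_\kappa=(2/\pi)\arccos(1/\kappa)$. For all $T,\epsilon>0$, every kinetic sampler in dimension $d\ge d_0(m,L,T^2,\epsilon)$ satisfies
\[
\sup_{f\in\calF_d}\Lip_T(f)\ge\exp\Big(-\frac{\lambda_\infty T}{\omega_\kappa}\Big)-\epsilon .
\]
Consequently $\lopt\le\lambda_\infty/\omega_\kappa\le\kappa\lambda_\infty/(\kappa-1)$.
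\end{theorem}

\begin{proof}
By Theorem~\ref{th:general}, we have to show that $w_{\calD}\ge-\lambda_\infty T/\omega_\kappa$.

Consider the domain $\C\setminus(\calD\cup[L,\infty))$. The principal root $a=\sqrt{c-H}$ maps it onto $\{\re a>0,\ |a|>\sqrt r\}$, and $\zeta=a-r/a$ maps this set conformally onto $\{\re\zeta>0\}$. The inverse map $\zeta\mapsto H(\zeta)$ is continuous up to the imaginary axis. It takes the segment $I=[-2i\sqrt r,2i\sqrt r]$ to $\partial\calD$, and the rest of the axis to $(L,\infty)$. The point $H=0$ corresponds to
\[
\zeta_0=\frac{c-r}{\sqrt c}=\lambda_\infty .
\]

From $\re\sqrt z=\sqrt{(|z|+\re z)/2}$ and $|a^2-c|\le|a^2|+c$ we obtain
\[
|\im\sqrt H|=\re\sqrt{a^2-c}\le\re a\le\re\zeta+\sqrt r .
\]
By Lemma~\ref{lem:energy}, the subharmonic function $v(\zeta)=w(H(\zeta))-T\re\zeta$ is thus bounded above in the half-plane. Its boundary values are at most $w_{\calD}$ on $I$. On the rest of the axis they are at most $0$, again by the lemma. The harmonic measure of $I$ at $\zeta_0$ is
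\[
\frac2\pi\arctan\frac{2\sqrt r}{\zeta_0}=\frac2\pi\arctan\sqrt{\kappa^2-1}=\omega_\kappa .
\]
A subharmonic function that is bounded above in a half-plane is majorized by the Poisson integral of any piecewise constant upper bound for its boundary values (the two-constant theorem \cite{R95}). Since $w(0)=0$, this gives
\[
-\lambda_\infty T=v(\zeta_0)\le\omega_\kappa\,w_{\calD},
\]
as required.

If $\Lip_T(f)\le Me^{-\lambda T}$ for all $T$, $d$ and $f$, we let $\epsilon\to0$ and then $T\to\infty$ to find $\lambda\le\lambda_\infty/\omega_\kappa$. Finally, $\arcsin x\le\pi x/2$ on $[0,1]$ shows that $\omega_\kappa\ge1-1/\kappa$.
\end{proof}

\begin{rem}
The Hessian-free high-resolution dynamics of \cite{LZT22} adds $-\alpha\nabla f(x)\,dt+\sqrt{2\alpha}\,dW'$ to the equation for $x$. For any kinetic sampler, this change adds $\alpha$ to $k$ and adds $\alpha T\max(0,-\re H)$ to the exponent in Lemma~\ref{lem:energy}. Hence $w\le2T(\alpha L+\sqrt L)$ on the circle $|H-c|=ec$. The maximum of $w$ on circles centred at $c$ is convex in the logarithm of the radius, and it is nonnegative at radius $c$. Comparing the radii $r$, $c$ and $ec$ gives
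\[
w_{\calD}\ge-2T(\alpha L+\sqrt L)\log(c/r).
\]
The dimension-free contraction rate is therefore at most $4(\alpha L+\sqrt L)/(\kappa-1)$. For large $\kappa$ this is, up to a constant, the sum of the overdamped and underdamped rates.
\end{rem}

\subsection{Discretizations}
For the integrators of Example~\ref{ex:integrators} the natural unit of cost is a gradient evaluation.

\begin{proposition}
Every linear sampler that uses $T$ gradients in dimension $d\ge T+3$ satisfies
\[
\sup_{f\in\calF_d}\Lip_T(f)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T .
\]
The overdamped Euler scheme with step size $2/(L+m)$ attains this bound.
\end{proposition}
\begin{proof}
The function $w(H)-T\log|H-c|$ is subharmonic and bounded above outside $\calD$. The maximum principle at $H=0$ gives $-T\log c\le w_{\calD}-T\log r$, and we apply Theorem~\ref{th:general}. The map $x\mapsto x-\nabla f(x)/c$ is $(r/c)$-Lipschitz, so synchronous coupling proves the second claim.
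\end{proof}

For deterministic coefficients, the polynomial inequality used here is Zarantonello's lemma. Bounds of this kind were applied to games, where complex eigenvalues occur directly, in \cite{ASM20}.

\section{Autonomous stochastic differential equations}\label{sec:sde}

\subsection{The exact rate}
We use the state-space form and the block quadratic norms with which Sanz-Serna and Zygalakis \cite{SZ21}, following \cite{LRP16}, study synchronous couplings. The state $\xi$ has $n$ blocks in $\R^d$ and
\begin{equation}\label{eq:ss}
d\xi=A\xi\,dt+B\,\nabla f(C\xi)\,dt+\sigma\,dW .
\end{equation}
The real matrices $A$, $B$, $C$ have sizes $n\times n$, $n\times1$, $1\times n$, and $\sigma$ is any constant matrix with $n$ rows. For $P\succ0$ of size $n\times n$ we put $\|\xi\|_P^2=\xi^{\sf T}(P\otimes I_d)\xi$. Define
\[
A_H=A+HBC,\qquad\lambda_\star=-\max\{\re s:\ s\text{ is an eigenvalue of }A_H,\ H\in\calD\}.
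\]
We assume that $A_c$ is Hurwitz, that is, its eigenvalues have negative real part. Otherwise there is no contraction even for a Gaussian target.

\begin{theorem}\label{th:exact}
The following statements hold for \eqref{eq:ss}.
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_\star$, there is $P\succ0$ such that, for all $d$ and $f\in\calF_d$, any two solutions driven by the same Brownian motion satisfy $\|\xi_t-\xi'_t\|_P\le e^{-\lambda t}\|\xi_0-\xi'_0\|_P$.
\item[(ii)] If $\lambda>\lambda_\star$, there is $f\in\calF_4$ such that
\[
\sup_{\|\xi-\xi'\|=1}W_1(\Phi_t\delta_\xi,\Phi_t\delta_{\xi'})\ge e^{-\lambda t}\qquad\text{for all }t\ge0 .
\]
\item[(iii)] If $\lambda>\max(\lambda_\star,0)$, there are $f\in\calF_4$ and $c_0>0$ such that
\[
\sup_{\|\xi-\xi'\|=1}\|\Phi_t\delta_\xi-\Phi_t\delta_{\xi'}\|_{\rm TV}\ge c_0e^{-\lambda t}\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

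The proof is in Section~\ref{sec:proofexact}. Part (i) is a form of the classical circle criterion. Part (ii) shows that synchronous coupling in a quadratic norm is optimal, even when $M$ in \eqref{eq:contr} may depend on $f$. By Pinsker's inequality, part (iii) also limits the uniform decay of the Kullback--Leibler and higher R\'enyi divergences between neighbouring starting points. These are the quantities controlled in privacy amplification by iteration \cite{FMTT18}.

\begin{example}\label{ex:uld}
For \eqref{eq:uld} the eigenvalues solve $s^2+\gamma s+H=0$. Both have negative real part if $(\im H)^2<\gamma^2\re H$, and one has positive real part if the opposite strict inequality holds. The maximum of $(\im H)^2/\re H$ on $\calD$ is $(\sqrt L-\sqrt m)^2$. Hence $\lambda_\star$ has the sign of $\gamma-(\sqrt L-\sqrt m)$. This threshold appears in \cite{M23} for contraction in quadratic norms.

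In particular, if $\kappa>9$ and $\gamma=2\sqrt m$, the Wasserstein Lipschitz constant of $\Phi_t$ \emph{grows} exponentially for some $f\in\calF_4$. For $\gamma$ above the threshold, the choice $H=m$ gives $\lambda_\star\le(1+o(1))\,m/\sqrt L$ as $\kappa\to\infty$.
\end{example}

\begin{rem}
There is no conflict with the accelerated convergence proved in \cite{CLW23,L26}. Those bounds grow with the initial distance to equilibrium, and the pairs $\xi,\xi'$ in Theorem~\ref{th:exact} move away from the mode as $t$ increases.
\end{rem}

\subsection{Optimal memory}
Recall that $g_n=\sqrt{2\cos(\pi/(2n-1))}$. Thus $g_2=1$ and $g_n\uparrow\sqrt2$.

\begin{theorem}\label{th:memory}
For all $0<m<L$ and $n\ge2$ there is a generalized Langevin equation with at most $n$ blocks for which $\lambda_\star\ge\lambda_n$, where
\[
\lambda_n\ge g_n\,\frac m{\sqrt L}\,\sqrt{1-\frac1\kappa},\qquad\lim_{n\to\infty}\lambda_n=\lambda_\infty .
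\]
\end{theorem}

By Theorem~\ref{th:exact}(i), these equations satisfy \eqref{eq:contr} for every $\lambda<\lambda_n$ and every $p$, with $M$ independent of $d$ and $f$. Hence $\lopt\ge\lambda_\infty$, which together with Theorem~\ref{th:barrier} proves \eqref{eq:main}.

For large $\kappa$ the same constants are reached with noise in the last block only, and with parameters that do not involve $m$.

\begin{proposition}\label{prop:chain}
For each $n\ge2$ there is a matrix $\Gamma_0$ of the form \eqref{eq:chain} with the following property. If $a>1$ and $\kappa\ge\kappa_0(n,a)$, the Langevin dynamics of order $n$ with $\Gamma=\Omega\Gamma_0$, $\Omega=a\,g_n\sqrt L$, has
\[
\lambda_\star\ge\frac{g_n}{a}\,\frac{m\sqrt L}{L+m}.
\]
\end{proposition}

\begin{example}
For $n=3$, $g_3^2$ is the golden ratio $\phi=(1+\sqrt5)/2$, and the dynamics is
\[
dx=v\,dt,\qquad dv=-\nabla f(x)\,dt+\Omega z\,dt,\qquad dz=-\Omega v\,dt-\phi\Omega z\,dt+\sqrt{2\phi\Omega}\,dW,
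\]
with $\Omega$ slightly larger than $\sqrt{\phi L}$. This is a tuning of the third-order dynamics of \cite{MMW21}.
\end{example}

\section{Additional results and proofs}\label{sec:proofs}

\subsection{Results from linear systems theory}
A real rational function is \emph{positive real} if it is analytic with nonnegative real part in $\re s>0$. We use the following classical facts.
\begin{enumerate}
\item[(F1)] \emph{Bounded real lemma} \cite{ZDG96}. If $A'$ is Hurwitz and $\sup_{\omega\in\R}r|C(i\omega-A')^{-1}B|<1$, there is $P\succ0$ such that $2\xi^{\sf T}P(A'\xi+Be)\le e^2-r^2(C\xi)^2$ for all $\xi\in\R^n$ and $e\in\R$.
\item[(F2)] \emph{Positive real lemma} \cite{AV73}. A positive real function that vanishes at infinity has a minimal realization $b^{\sf T}(s+\Gamma)^{-1}b$ with $\Gamma+\Gamma^{\sf T}\succeq0$. Minimality means that $\det(s+\Gamma)$ is its denominator in lowest terms.
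\item[(F3)] The reciprocal of a nonzero positive real function is positive real. Subtracting from a positive real function its polar part at $s=0$ leaves a positive real function \cite{AV73}.
\item[(F4)] \emph{Schwarz form} \cite{S56}. A monic real polynomial of degree $n-1$ with all its zeros in $\re s<0$ equals $\det(s+\Gamma_0)$ for a matrix $\Gamma_0$ of the form \eqref{eq:chain} with nonzero subdiagonal entries.
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:exact}}\label{sec:proofexact}
With $G(s)=C(s-A_c)^{-1}B$ we have
\begin{equation}\label{eq:det}
\det(s-A_H)=\det(s-A_c)\,\big(1-(H-c)G(s)\big).
\end{equation}

\emph{Part (i).} The matrix $A_c+\lambda$ is Hurwitz, and \eqref{eq:det} shows that $r|G(s)|<1$ on the line $\re s=-\lambda$. Since $G(\infty)=0$, (F1) applies with $A'=A_c+\lambda$. The difference $\Delta=\xi-\xi'$ solves
\[
\dot\Delta=A_c\Delta+Be,\qquad e=\nabla f(C\xi)-\nabla f(C\xi')-cC\Delta,
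\]
and $\|e\|\le r\|C\Delta\|$. Summing (F1) over the $d$ coordinates gives
\begin{equation}\label{eq:lyap}
\frac d{dt}\|\Delta\|_P^2\le-2\lambda\|\Delta\|_P^2 .
\end{equation}

\emph{Part (ii).} Eigenvalues depend continuously on $H$. We may therefore choose $H=c+\rho$ with $|\rho|<r$ and an eigenpair $A_H\zeta=s\zeta$ with $\re s>-\lambda$. We identify $\R^4$ with $\C^2$, and write $\xi=(\xi^u,\xi^y)\in\C^n\times\C^n$, $u=C\xi^u$, $y=C\xi^y$.

If $s$ is an eigenvalue of $A_c$, we take $f=c\|x\|^2/2$. An initial difference along the corresponding eigenvector is multiplied by $e^{st}$, and \eqref{eq:dual} with a linear test function proves the claim. Assume from now on that $s$ is not an eigenvalue of $A_c$. Then $G\not\equiv0$ and $C\zeta\ne0$, and we normalize $C\zeta=1$.

\emph{First step.} We find a decaying mode whose size records the time. The rational function $G$ is not constant and vanishes at infinity, so it takes every nonzero value. Choose a real $H_0\neq c$ in $(m,L)$, close enough to $c$ for $A_{H_0}$ to be Hurwitz, and a solution $s_0$ of $G(s_0)=1/(H_0-c)$. After excluding finitely many values of $H_0$, $s_0$ is not an eigenvalue of $A_c$. The vector $\zeta_0=(H_0-c)(s_0-A_c)^{-1}B$ then satisfies
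\[
C\zeta_0=1,\qquad A_{H_0}\zeta_0=s_0\zeta_0,\qquad\re s_0<0 .
\]

\emph{Second step.} With $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\beta=2\im s/\re s_0$, set
\[
f(u,y)=\frac{H_0}2|u|^2+\frac c2|y|^2+\frac12\chi_\tau\Big(\frac{|y|}{\langle u\rangle}\Big)\re\big(\rho\,\langle u\rangle^{i\beta}\,\bar y^2\big).
\]
In the last term each derivative in $u$ produces a factor $\mathcal O(1/\langle u\rangle)$, and $|y|\le\tau\langle u\rangle$ on its support. By \eqref{eq:cutoff}, the Hessian is within $\mathcal O(\tau)$ of a block diagonal map with eigenvalues in $\{H_0\}\cup[c-|\rho|,c+|\rho|]$. Thus $f\in\calF_4$ for small $\tau$, which we now fix. Since $\nabla f(u,0)=(H_0u,0)$, we also have
\begin{equation}\label{eq:force}
|\nabla_yf|\le L|y|,\qquad|\nabla_uf-H_0u|\le L|y| .
\end{equation}

\emph{Third step.} Consider the solutions started at $(R\zeta_0,0)$ and $(R\zeta_0,\zeta/\|\zeta\|)$, and let $R\to\infty$ along values with $R^{i\beta}=1$. Fix a time interval $[0,T]$. By \eqref{eq:force} and Gronwall's inequality, for both solutions
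\[
\sup_{t\le T}\big(\|\xi^y_t\|+\|\xi^u_t-Re^{s_0t}\zeta_0\|\big)\le C_T\big(1+\sup_{t\le T}\|W_t\|\big),
\]
with $C_T$ independent of $R$. It follows that, almost surely and uniformly on $[0,T]$, the cutoff eventually equals $1$ near the trajectories and $\langle u_t\rangle^{i\beta}\to e^{2it\im s}$. By Gronwall's inequality again, the components $\xi^y$ converge, almost surely and in $L^1$, to solutions of the real-linear equation
\begin{equation}\label{eq:limit}
d\xi^y=\big(A_c\xi^y+B\rho\,e^{2it\im s}\,\overline{C\xi^y}\big)\,dt+\sigma\,dW^y .
\end{equation}
Because $e^{2it\im s}\,\overline{e^{st}}=e^{st}$, the difference of the two limits is $\Delta_t=e^{st}\zeta/\|\zeta\|$. Let $e_t=\Delta_t/\|\Delta_t\|$. We use \eqref{eq:dual} with the test function $e_t\cdot\xi^y$, where the dot is the real inner product. The lower limit of the $W_1$ distance is then at least $\|\Delta_t\|=e^{t\re s}\ge e^{-\lambda t}$.

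\emph{Part (iii).} The number $\lambda_\star$ is a continuous function of the radius of $\calD$, and it is positive at radius zero. By shrinking $[m,L]$ about $c$ if necessary, we may assume $0<\lambda_\star<\lambda$. We take the construction of part (ii), with $\rho=0$ in the quadratic case. Now $\|\Delta_t\|\le1$.

The derivation of \eqref{eq:lyap} applies to the homogeneous part of \eqref{eq:limit}, with any positive rate below $\lambda_\star$. Hence the solution of \eqref{eq:limit} started at $0$ is a centred Gaussian vector with covariance at most $v_0I$, for a constant $v_0$ independent of $t$. For the two limits, the expectations of $\sin(e_t\cdot\xi^y)$ therefore differ by at least
\[
e^{-v_0/2}\sin\|\Delta_t\|\ge\tfrac12e^{-v_0/2}e^{-\lambda t}.
\]
This test function is continuous and bounded by $1$, so (iii) holds with $c_0=e^{-v_0/2}/4$. \qed

\subsection{A lemma}
Both constructions use the same rational function. Its zeros and poles are equally spaced on a circle, as in a Butterworth filter, and its limit is of the type found in Bode's gain--bandwidth problems \cite{B45}. Let $\theta=\pi/(2n-1)$ and
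\[
U(z)=\prod_{j=1}^n\big(z+e^{i(n+1-2j)\theta}\big),\qquad
V(z)=\prod_{j=1}^{n-1}\big(z+e^{i(n-2j)\theta}\big).
\]
These are real polynomials with $U(0)=V(0)=1$, and their zeros lie in $\re z<0$. Define
\[
Y_n(z)=\frac{U(z)}{V(z)}-z,\qquad Z_n(z)=\frac{U(z)}{zV(z)}=1+\frac{Y_n(z)}z .
\]

\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item[(a)] $Y_n(z)\sim g_n^{-2}/z$ as $z\to\infty$, and $Y_n(z)=1-z+\mathcal O(z^2)$ as $z\to0$.
\item[(b)] $\re Y_n(i\omega)=|V(i\omega)|^{-2}$ for real $\omega$. For $\re z>0$,
\[
Z_n(z)=1+\frac1\pi\int_\R\frac{|V(i\omega)|^{-2}}{z^2+\omega^2}\,d\omega .
\]
\item[(c)] $\re Z_n(z)\ge\re(1/z)$ whenever $\re z\ge0$ and $z\ne0$.
\item[(d)] $Z_n(x)\to\sqrt{1+x^{-2}}$ as $n\to\infty$, locally uniformly for $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zeros of $U(z)V(-z)$ are $-e^{ik\theta}$ for $k=1-n,3-n,\dots,3n-3$. These are the $2n-1$ solutions of $z^{2n-1}=(-1)^n$. Hence $U(z)V(-z)=1-(-1)^nz^{2n-1}$ and
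\begin{equation}\label{eq:axis}
\frac{U(i\omega)}{V(i\omega)}=\frac{1+i\omega^{2n-1}}{|V(i\omega)|^2}.
\end{equation}
The right-hand side is $1+\mathcal O(\omega^2)$, which gives the expansion at $0$ in (a).

For $k=1,2$, the $k$-th powers of the exponentials in $U$ add up to $\sin(nk\theta)/\sin(k\theta)$, and those in $V$ add up to $\sin((n-1)k\theta)/\sin(k\theta)$. Since $(2n-1)\theta=\pi$, the two sums agree for $k=1$. For $k=2$ they equal $-1/(2\cos\theta)$ and $1/(2\cos\theta)$. Expanding the logarithm at infinity gives
\[
\log Z_n(z)=\frac{1}{2z^2\cos\theta}+\mathcal O(z^{-3}),
\]
which completes (a).

The first claim in (b) follows from \eqref{eq:axis}. As $Y_n$ is analytic in $\re z\ge0$ and vanishes at infinity,
\begin{equation}\label{eq:herglotz}
Y_n(z)=\frac1\pi\int_\R\frac{\re Y_n(i\omega)}{z-i\omega}\,d\omega ,\qquad \re z>0.
\end{equation}
Symmetrizing in $\omega$ gives the second claim.

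The function $Z_n(z)-1/z$ is analytic and bounded in $\re z\ge0$. By \eqref{eq:axis}, its real part on the axis is $\omega^{2n-2}/|V(i\omega)|^2\ge0$. The minimum principle gives (c).

For (d), let $h(\alpha)=\log(x+e^{i\alpha})$, which is smooth on $[-\pi/2,\pi/2]$. Then
\[
\log\frac{U(x)}{V(x)}=\sum_{k=0}^{2n-2}(-1)^kh\big((k+1-n)\theta\big).
\]
This sum equals half the sum of its first and last terms, plus half the sum of $n-1$ second differences of size $\mathcal O(\theta^2)$. It therefore converges to $\frac12\big(h(\pi/2)+h(-\pi/2)\big)=\frac12\log(1+x^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:memory}}
For a generalized Langevin equation, put $Y(s)=b^{\sf T}(s+\Gamma)^{-1}b$. Then
\begin{equation}\label{eq:char}
A_H=\begin{bmatrix}0&b^{\sf T}\\-Hb&-\Gamma\end{bmatrix},\qquad
\det(s-A_H)=\det(s+\Gamma)\,\big(s+HY(s)\big).
\end{equation}
We shall first choose $Y$ and then realize it.

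\emph{First step.} Let $\Omega=g_n\sqrt{L-m}$. By Lemma~\ref{lem:filter}(a,b), $Z_n$ decreases from $\infty$ to $1$ on the positive axis. Define $\lambda_n>0$ by
\[
Z_n(\lambda_n/\Omega)=\kappa .
\]
Part (c) of the lemma gives $\lambda_n\ge\Omega/\kappa$, which is the stated lower bound. Part (d) and monotonicity give $\lambda_n/\Omega\to(\kappa^2-1)^{-1/2}$. Therefore
\[
\lambda_n\to\sqrt{\frac{2(L-m)}{\kappa^2-1}}=\lambda_\infty .
\]

\emph{Second step.} Set
\[
Z(s)=Z_n\Big(\frac{s+\lambda_n}\Omega\Big),\qquad S(s)=\frac{s\,(Z(s)-1)}{L-m},\qquad Y(s)=\frac{s\,(Z(s)-1)}{L-mZ(s)} .
\]
By Lemma~\ref{lem:filter}(b), $S$ is a positive mixture of the functions
\[
\frac s{(s+\lambda_n)^2+\omega^2}=\Big(s+2\lambda_n+\frac{\lambda_n^2+\omega^2}s\Big)^{-1},
\]
so it is positive real. Since $Z(0)=\kappa$, we have $S(s)=s/m+\mathcal O(s^2)$ at the origin. Moreover $1/Y=1/S-m/s$. By (F3), $Y$ is positive real, and $1/Y$ has no pole at $0$.

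By Lemma~\ref{lem:filter}(a), $sY(s)\to1$ at infinity. The numerator of $L-mZ$ has degree $n$ and vanishes at $s=0$, so the denominator of $Y$ has degree at most $n-1$. Now (F2) provides $b$ and $\Gamma$, of size at most $n-1$, with $\|b\|=1$ and $\Gamma+\Gamma^{\sf T}\succeq0$. We take $\Sigma=(\Gamma+\Gamma^{\sf T})^{1/2}$.

\emph{Third step.} Write $Y=N/Q$ in lowest terms, with $Q=\det(s+\Gamma)$. Solving the definition of $Y$ for $Z$ gives
\[
Z=\frac{sQ+LN}{sQ+mN}.
\]
Let $s$ be an eigenvalue of $A_H$ with $H\in\calD$. By \eqref{eq:char}, $sQ(s)+HN(s)=0$. If $N(s)=0$, then $Q(s)\neq0$ and $s=0$, which is impossible because $1/Y$ has no pole at $0$. Hence $Z(s)=(L-H)/(m-H)$. By \eqref{eq:disc}, this value is infinite or has nonpositive real part. By Lemma~\ref{lem:filter}(c), $Z$ is finite with positive real part in $\re s>-\lambda_n$. Thus $\re s\le-\lambda_n$, and $\lambda_\star\ge\lambda_n$. \qed

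\subsection{Proof of Proposition~\ref{prop:chain}}
\emph{First step.} By (F4), choose $\Gamma_0$ with $\det(z+\Gamma_0)=V(z)$, and let $\widetilde Y(z)=e_1^{\sf T}(z+\Gamma_0)^{-1}e_1$. If $p=(i\omega+\Gamma_0)^{-1}e_1$, then
\[
\re\widetilde Y(i\omega)=\re\big[p^*(i\omega+\Gamma_0)p\big]=\gamma|p_{n-1}|^2 .
\]
By Cramer's rule, $p_{n-1}$ is a nonzero constant divided by $V(i\omega)$. The real parts of $\widetilde Y$ and $Y_n$ on the axis are therefore proportional. Formula \eqref{eq:herglotz} holds for both functions, so they are proportional too. Comparison at infinity gives $\widetilde Y=g_n^2Y_n$.

By \eqref{eq:char}, the eigenvalues of $A_H$ are then $s=\Omega z$, where $z$ runs through the zeros of the monic polynomial
\begin{equation}\label{eq:scaled}
V(z)\big(z+hY_n(z)\big),\qquad h=\frac H{a^2L}.
\end{equation}

\emph{Second step.} For every $m$, the number $h$ lies in the closed disc $\calD'$ with diameter $[0,a^{-2}]$. If $h\in\calD'$ is nonzero, then $\re(1/h)\ge a^2>1$. A zero of \eqref{eq:scaled} with $\re z\ge0$ would be nonzero and would satisfy $Z_n(z)=1-1/h$, which contradicts Lemma~\ref{lem:filter}(c). For $h=0$ the zeros are those of $V$, together with a simple zero at the origin. By Lemma~\ref{lem:filter}(a), this simple zero continues as
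\[
z(h)=-h-h^2+\mathcal O(h^3).
\]
By compactness there is $\epsilon_0=\epsilon_0(n,a)>0$ such that, for $h\in\calD'$, every zero of \eqref{eq:scaled} satisfies
\[
\re z\le-\epsilon_0\qquad\text{or}\qquad\re z\le-\re h+a|h|^2 .
\]

\emph{Third step.} For $H\in\calD$, \eqref{eq:disc} reads
\[
\re h\ge\frac{a^2\kappa}{\kappa+1}|h|^2+\frac1{a^2(\kappa+1)} .
\]
For large $\kappa$ we have $a^2\kappa/(\kappa+1)\ge a$ and $1/(a^2(\kappa+1))\le\epsilon_0$. Every zero then satisfies $\re z\le-1/(a^2(\kappa+1))$. Multiplying by $\Omega=a\,g_n\sqrt L$ gives the result. \qed

\end{document}
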